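# Ensembles for Noiseless Linear Classification: Limits of Prior Functions and Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior functions and bootstrapping are two common ways to make an ensemble express uncertainty. We determine, up to constants, how much they can improve joint predictions in one classification problem. Inputs are uniform on the sphere in a fixed dimension $d\ge3$, and a random halfspace labels them without noise. The agents are infinite ensembles of linear logistic models, trained to optimality on a large number $T$ of examples.

Consider $\tau\ge T$ independent test inputs, and let $\rho=\tau/T$. After optimal tuning, the joint loss is of order $\rho$ with neither ingredient and $\min\{\rho^{1/2},\ln\tau\}$ with Gaussian linear prior functions. Adding Bernoulli bootstrapping at a fixed rate gives $\min\{\rho^{(d-2)/(2d-3)},\ln\tau\}$. Exact inference attains $(d-1)\ln(1+\rho)+O(1)$. Bootstrapping can therefore help by an unbounded factor without any label noise, yet all three agents can be far from optimal. We give two simple modifications that come within an additive constant of exact inference, up to any prescribed $\tau$.

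## 1 Introduction

An agent that acts on its predictions needs to know how its errors at different inputs are related. Ensembles represent this information through disagreement among their members. Two ways to create disagreement are to add a random *prior function* to each member and to *bootstrap*, that is, to reweight its training examples at random.

Dwaracherla et al. (2022) compared an agent with neither ingredient (`ensemble-N`), one with prior functions (`ensemble-P`), and one with both (`ensemble-BP`). They concluded that prior functions improve joint predictions, and that bootstrapping adds little to a tuned `ensemble-P` when the signal-to-noise ratio (SNR) is uniform. Their theory concerns linear regression. There `ensemble-BP` reproduces the posterior exactly, and they argue that `ensemble-P` can be near-optimal at high SNR. Their evidence for classification is experimental.

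This paper asks how far that theory extends to classification. We study their three agents, with their cross-entropy loss, on noiseless halfspaces with uniform inputs. In this setting we prove matching upper and lower bounds, which lead to three conclusions.

First, the agents are strictly ordered. `ensemble-N` is already optimal up to a constant for marginal predictions, but the joint losses grow with three different exponents. Bootstrapping improves the exponent even though the SNR is infinite at every input. Within a broad class of weight distributions, it does so exactly when a weight can equal zero.

Second, the exactness of `ensemble-BP` in regression has no analogue here for any fixed distribution in that class. At $\tau=\lceil T\ln^5T\rceil$, exact inference loses $O(\ln\ln T)$ nats. Every tuning of the prior scale and weight decay loses at least $(d-2-o(1))\ln T$. An *untrained* ensemble loses at most $(d-1+o(1))\ln T$.

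Third, the gap can be closed. It arises because confident members are rarely diverse. Sufficiently dispersed log-normal weights remove this conflict, and so does rescaling the logits after training.

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the rates, Section 5 gives the two modifications, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature review

Lakshminarayanan et al. (2017) proposed ensembles without loss perturbation, and Osband et al. (2018) added prior functions. Nixon et al. (2020) questioned the value of bootstrapping. Wen et al. (2021) argued for evaluating agents by their joint predictions.

The closest result to ours is Theorem 1 of Dwaracherla et al. (2022). It is a lower bound for unbiased `ensemble-P` in regression, and it vanishes for isotropic inputs with constant noise. Later analyses of least-squares ensembles address bandit regret (Janz et al., 2026; Hwang and Oh, 2026) and sensitivity to initialization (Young, 2026). We know of no earlier matching bounds for the joint predictions of the three classification agents.

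The weighted likelihood bootstrap approximates the posterior to first order in regular models (Newton and Raftery, 1994). The bootstrap can fail when the parameter determines a boundary (Bickel and Freedman, 1981), as it does here. On separable data, logistic regression is governed by the examples of smallest margin (Rosset et al., 2003; Soudry et al., 2018). Example weights and additive logit adjustments then lose their effect, while multiplicative adjustments keep theirs (Byrd and Lipton, 2019; Kini et al., 2021). These works suggest the mechanism that we quantify. They describe typical solutions, whereas our rates depend on the probability of rare members.

Our upper bounds use two known tools: the change-of-variables density of a randomized minimizer (e.g., Bardsley et al., 2014) and the resolvability bound for mixtures (Barron, 1998). The learning curve of exact inference is classical (Amari, 1993; Haussler et al., 1994).

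## 3 Preliminaries

Fix $d\ge3$. The environment is a vector $u$ drawn uniformly from the unit sphere in $\mathbb R^d$. Inputs $X_1,X_2,\dots$ are independent and uniform on the same sphere, and $Y_t=\operatorname{sign}(u\cdot X_t)$. The agent observes $\mathcal D_T=(X_t,Y_t)_{t\le T}$.

Let $\sigma(m)=1/(1+e^{-m})$ and $\ell(m)=-\ln\sigma(m)$. Each member independently draws $g\sim N(0,I_d)$ and i.i.d. weights $W_t\ge0$, and computes

$$
\hat\theta=\arg\min_\theta\ \sum_{t=1}^TW_t\,\ell(Y_t\,\theta\cdot X_t)+\frac\lambda2|\theta-sg|^2 . \tag{1}
$$

Here $\lambda>0$ is the weight decay and $s\ge0$ is the prior scale. The member gives label $y$ at input $x$ the probability $\sigma(y\,\hat\theta\cdot x)$. This is the binary, linear case of the loss in Section 5 of Dwaracherla et al. (2022). The prior function is $x\mapsto sg\cdot x$, and the trainable parameter is $\theta-sg$.

| agent | prior scale $s$ | weights $W_t$ |
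|---|---|---|
| `ensemble-N` | $0$ | $1$ |
| `ensemble-P` | tuned | $1$ |
| `ensemble-BP` | tuned | $\mathrm{Bernoulli}(p)/p$, with $p\in(0,1)$ fixed |

*Table 1: The three agents. Each may tune $\lambda$.*

We call a weight distribution *regular* if $\mathbb EW=1$ and $\mathbb P(0<W<x)=O(x)$ as $x\to0$. We write $p_0=\mathbb P(W=0)$. The distributions in Table 1 are regular, as are $\mathrm{Poisson}(1)$ and $\mathrm{Exponential}(1)$.

Let $Q$ be the distribution of $\hat\theta$ given $\mathcal D_T$. Labels are deterministic given $u$, so the order-$\tau$ KL loss of the infinite ensemble is

$$
\mathbf d^\tau=-\mathbb E\ln\int\prod_{j=T+1}^{T+\tau}\sigma(Y_j\,\theta\cdot X_j)\,Q(d\theta). \tag{2}
$$

By Jensen's inequality, finitely many independent draws from $Q$ cannot have smaller expected loss. Our lower bounds therefore hold for every ensemble size. Our upper bounds are for infinite ensembles.

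We write $\mathbf d_*^\tau$ for the loss of the Bayesian posterior predictive distribution, and $\rho=\tau/T$. Positive constants $c,C,T_0$ depend only on $d$ and the weight distribution, and may change between occurrences. The symbol $\asymp$ means equality up to such constant factors. **Throughout, $T\ge T_0$.**

## 4 Noiseless linear classification

### 4.1 Exact inference and a single point estimate

We begin with two baselines. The first is classical.

**Proposition 1 (exact inference).** *For every $\tau\ge1$,*

$$
\big|\mathbf d_*^\tau-(d-1)\ln(1+\rho)\big|\le C
\qquad\text{and}\qquad
\mathbf d_*^\tau\ge c\ln(1+\rho).
$$

*For every ensemble, $\mathbf d^\tau-\mathbf d_*^\tau$ is nonnegative and nondecreasing in $\tau$.*

**Proposition 2 (`ensemble-N`).** *If $s=0$ and $W_t=1$, then $\inf_\lambda\mathbf d^\tau\asymp\rho$ for every $\tau\ge1$.*

A single point estimate is thus optimal up to a constant factor for all $\tau\le T$. Differences in rate can appear only at larger orders.

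### 4.2 Benefits of prior functions and bootstrapping

**Theorem 1.** *Fix a regular weight distribution, and set*

$$
\gamma=\frac12\quad\text{if }p_0=0,\qquad\qquad \gamma=\frac{d-2}{2d-3}\quad\text{if }p_0>0 .
$$

*For every $\tau\ge T$,*

$$
\inf_{\lambda,s}\mathbf d^\tau\ \asymp\ \min\{\rho^\gamma,\ \ln\tau\}.
$$

*The upper bound uses values of $\lambda$ and $s$ determined by $d$, $T$, $\tau$ and the weight distribution. The lower bound holds even if each member chooses them as functions of $\mathcal D_T$, its weights and $g$.*

The lower bound is proved in Appendix C and the upper bound in Appendix D.

| agent | order of the best loss, for $\tau\ge T$ |
|---|---|
| `ensemble-N` | $\rho$ |
| `ensemble-P` | $\min\{\rho^{1/2},\ln\tau\}$ |
| `ensemble-BP` | $\min\{\rho^{(d-2)/(2d-3)},\ln\tau\}$ |
| exact inference | $\ln(1+\rho)$ |

*Table 2: Joint losses after optimal tuning.*

For example, take $d=3$ and $\rho\asymp\ln^2T$. The four losses have orders $\ln^2T$, $\ln T$, $\ln^{2/3}T$ and $\ln\ln T$. Poisson weights give the same exponent as Bernoulli weights. The exponential weights of the Bayesian bootstrap (Rubin, 1981) give no improvement in order over `ensemble-P`.

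The exponents have an informal explanation. The training data locate $u$ to within an angle of about $1/T$. Consider a member that points along $u$ and has norm $LT$. Its soft predictions cost about $\rho/L$ nats.

A typical prior draw pulls this member in $d-1$ transverse directions. It takes $d-1$ examples with comparable gradients to resist that pull. The margins of the closest examples differ by about $L$, so their gradients differ by factors $e^{\Theta(L)}$. Only an $e^{-\Theta(L)}$ fraction of prior draws can be resisted. Minimizing $L+\rho/L$ gives $\rho^{1/2}$.

Bootstrapping can delete the $n$ closest examples at a cost of about $n$ nats. Among that many examples, some $d-1$ consecutive ones have margins within $Ln^{-1/(d-2)}$ of each other. Minimizing

$$
n+Ln^{-1/(d-2)}+\rho/L
$$

gives $\rho^{(d-2)/(2d-3)}$.

### 4.3 Limits of prior functions and bootstrapping

The separation between `ensemble-P` and `ensemble-BP` occurs while $\rho$ is at most polylogarithmic in $T$. Beyond that range, both lose most of the benefit of training.

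**Theorem 2.** *Fix a regular weight distribution. If $\tau\ge T\ln^5T$, then every tuning allowed in Theorem 1 satisfies*

$$
\mathbf d^\tau\ge(d-2)\ln\tau-C\ln\ln\tau .
$$

*The untrained ensemble $\hat\theta=\tau g$ satisfies $\mathbf d^\tau\le(d-1)\ln\tau+C$.*

The two parts are proved in Appendices C and D. In this range, training removes at most a fraction $1/(d-1)+o(1)$ of the untrained loss. When $\tau=T^{1+o(1)}$, exact inference removes a fraction $1-o(1)$.

## 5 Ensembles that approach exact inference

The lower bounds use two features of these agents. The weight distribution is fixed, and members predict with the logits they were trained with. Changing either feature is enough.

**Theorem 3.** *Let $\beta\ge1$, and consider either of the following infinite ensembles.*

*(a) Members use (1) with $s=1/\lambda=\beta T$ and $W_t=e^{\beta\xi_t}$, where $\xi_t\sim N(0,1)$.*

*(b) Members use (1) with $s=1/\lambda=T$ and $W_t=1$, and predict with $\sigma(\beta y\,\hat\theta\cdot x)$.*

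*Then $\mathbf d^\tau\le\mathbf d_*^\tau+C$ for all $\tau\le\beta T$. Here $C$ and $T_0$ depend only on $d$.*

The proof is in Appendix D. The constant does not grow with $\beta$, so an upper bound on the order of interest is all that is needed. In (a), the log-weights vary on the same scale as the margins. In (b), members are trained at a norm where they remain diverse and are made confident afterwards.

## 6 Conclusion

For noiseless halfspaces, prior functions and Bernoulli bootstrapping each improve the growth rate of the joint loss, and neither attains the rate of exact inference. The conclusions drawn from high-SNR regression therefore do not carry over to classification in general. A change to the weights or to the prediction temperature closes the gap up to an additive constant.

Our results concern linear models, fixed dimension, exact optimization and independent test inputs. The experiments of Dwaracherla et al. (2022) use neural networks and dyadic sampling at $\tau=10$, and our results do not contradict them. It remains open whether the two modifications help in that setting, and how the rates change with label noise.

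## References

- S. Amari. A universal theorem on learning curves. *Neural Networks*, 1993.
- J. Bardsley, A. Solonen, H. Haario and M. Laine. Randomize-then-optimize. *SIAM Journal on Scientific Computing*, 2014.
- A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 1998.
- P. Bickel and D. Freedman. Some asymptotic theory for the bootstrap. *Annals of Statistics*, 1981.
- J. Byrd and Z. Lipton. What is the effect of importance weighting in deep learning? *ICML*, 2019.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.
- V. Dwaracherla, Z. Wen, I. Osband, X. Lu, S. M. Asghari and B. Van Roy. Ensembles for uncertainty estimation: benefits of prior functions and bootstrapping. arXiv:2206.03633, 2022.
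- D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.
- T. Hwang and M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
- D. Janz, A. Akhavan and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- G. Kini, O. Paraskevas, S. Oymak and C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*, 2021.
- B. Lakshminarayanan, A. Pritzel and C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.
- M. Newton and A. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B*, 1994.
- J. Nixon, B. Lakshminarayanan and D. Tran. Why are bootstrapped deep ensembles not better? NeurIPS workshop, 2020.
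- I. Osband, J. Aslanides and A. Cassirer. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.
- S. Rosset, J. Zhu and T. Hastie. Margin maximizing loss functions. *NeurIPS*, 2003.
- D. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 1981.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- Z. Wen et al. From predictions to decisions: the importance of joint predictive distributions. arXiv:2107.09224, 2021.
- R. Young. Epistemic uncertainty is not the reducible kind. arXiv:2606.12646, 2026.

# Appendices

## A Notation and basic estimates

Condition on $u$, and write

$$
z_t=Y_tX_t=a_tu+\sqrt{1-a_t^2}\,\nu_t .
$$

The $\nu_t$ are i.i.d. uniform on the unit sphere of $u^\perp$ and independent of the $a_t$. The $a_t$ have density $f(a)=f_0(1-a^2)^{(d-3)/2}$ on $[0,1]$. This density is nonincreasing, so its distribution function $F$ is concave.

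Relabel the training examples so that $a_1<\dots<a_T$. Then $U_t=F(a_t)$ are uniform order statistics. In particular, $\mathbb EU_t\le t/T$, and $U_j-U_i$ has the law of $U_{j-i}$. For $i<j$, concavity gives

$$
\frac{U_i}{f_0}\le a_i\le U_i,\qquad a_j-a_i\ge\frac{U_j-U_i}{f_0},\qquad\frac{a_j}{a_i}\ge\frac{U_j}{U_i}. \tag{3}
$$

Let $S=\sum_{t\le T}e^{-Ta_t/2}$. Before relabeling, this is a sum of independent $[0,1]$-valued variables with total mean at most $2f_0$. Hence $\mathbb Ee^S\le C$.

Let $z$ be a fresh signed example, and let $\varphi(\cdot,\cdot)$ denote the angle between two vectors. If $\theta=hu+w$ with $h>0$ and $w\perp u$, then

$$
R(\theta):=\mathbb E\,\ell(z\cdot\theta)\le f_0\int_0^\infty\ell(ha-|w|)\,da\le\frac{C(1+|w|^2)}h . \tag{4}
$$

For $\theta\neq0$ we have $\mathbb P(z\cdot\theta<0)=\varphi(\theta,u)/\pi$ and $\mathbb P(|z\cdot\theta|\le1)\ge c/(1+|\theta|)$. Therefore

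$$
1-\mathbb E\,\sigma(z\cdot\theta)\ge c\Big(\varphi(\theta,u)+\frac1{1+|\theta|}\Big). \tag{5}
$$

This also holds at $\theta=0$, with any convention for the angle.

## B Proofs for Propositions 1 and 2

### Proof for Proposition 1

Let $H_n$ be the conditional entropy of $n$ labels given their inputs, so that $\mathbf d_*^\tau=H_{T+\tau}-H_T$. Halfspaces realize at most $2\sum_{k<d}\binom{n-1}k$ labelings (Cover, 1965). Thus $H_n\le(d-1)\ln n+C$.

The angle $\varphi$ between two independent uniform directions has density at most $C\varphi^{d-2}$. By Jensen's inequality,

$$
H_n\ge-\ln\mathbb E(1-\varphi/\pi)^n\ge(d-1)\ln n-C .
$$

This proves the first claim.

Let $v$ be a posterior draw after $n\ge1$ examples. Since $-\ln x\ge1-x$, we have $H_{n+1}-H_n\ge\mathbb E\varphi(v,u)/\pi$. Draw $u'$ uniformly at angle $1/n$ from $u$. The event $\mathcal A$ that $u$ and $u'$ agree on all $n$ inputs has probability at least $1-1/\pi$. By symmetry and the triangle inequality,

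$$
\mathbb E\varphi(v,u)\ge\tfrac12\,\mathbb E\big[(\varphi(v,u)+\varphi(v,u'))\mathbf 1_{\mathcal A}\big]\ge c/n .
$$

Summing over $T\le n<T+\tau$ proves the second claim.

Finally, $\mathbf d^\tau-\mathbf d_*^\tau$ is the expected KL divergence from the Bayesian joint prediction to the ensemble's. It is nonnegative, and marginalizing out a label cannot increase it. ∎

### Proof for Proposition 2

All members coincide, so $\mathbf d^\tau=\tau\mathbf d^1\ge\tau\mathbf d_*^1\ge c\rho$.

For the upper bound, take $\lambda=T^{-2}$ and put $V=S+1$. The objective (1) is less than $V$ at $\theta=Tu$. Hence

$$
\sum_t\ell(z_t\cdot\hat\theta)<V,\qquad|\hat\theta|\le T\sqrt{2V}.
$$

Partition the unit sphere of $u^\perp$ into finitely many cells of positive measure and diameter at most $1/2$. Let $A$ be the smallest $x$ such that every cell contains $\nu_t$ for at least $4V$ indices with $a_t\le x$. Set $A=\infty$ if no such $x$ exists. The binomial Chernoff bound and $\mathbb Ee^S\le C$ give

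$$
\mathbb P(A>x/T)\le Ce^{-cx}\qquad(0\le x\le T).
$$

Write $\hat\theta=hu+w$ with $w\perp u$, and suppose $A\le1/2$. Consider the cell containing $-w/|w|$, or any cell if $w=0$. It supplies at least $4V$ examples with margin at most $\max(h,0)A-|w|/4$. Since $\ell(1)>1/4$, this quantity must exceed $1$. Thus $h\ge1/A$ and $|w|\le4hA$, and (4) gives

$$
R(\hat\theta)\le C\big(A+T\sqrt V A^2\big).
$$

If $A>1/2$, use $R(\hat\theta)\le1+|\hat\theta|\le CT\sqrt V$. The tail bound for $A$ and Cauchy–Schwarz now give $\mathbb ER(\hat\theta)\le C/T$. ∎

## C Proofs for the lower bounds

For $1\le K\le\tau$, let $L=\rho/K$, so that $K/\tau=1/(TL)$. Define the set of accurate and confident members

$$
\mathcal G_K=\{\theta:\ \varphi(\theta,u)\le K/\tau,\ |\theta|\ge\tau/K\}.
$$

Apply Jensen's inequality to the test examples in (2), and then use (5). Conditionally on $u$ and $\mathcal D_T$, the expected loss is at least

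$$
-\ln\int\big(\mathbb E\,\sigma(z\cdot\theta)\big)^\tau Q(d\theta)\ \ge\ -\ln\big(Q(\mathcal G_K)+e^{-cK}\big). \tag{6}
$$

The conditional loss is also nonnegative. It therefore suffices to bound $Q(\mathcal G_K)$ on a likely set of training data.

**Lemma 1.** *Let the weights be regular, and allow any tuning as in Theorem 1. Let $1\le r\le d-2$ and $n\ge1$ be integers, let $\eta\in(0,1)$, and put $\delta=(\eta/n)^{1/r}$. Suppose $n+d\le\eta T$ and $L\min(\delta,\eta)\ge2$. With probability at least $1-C\eta$ over the training data,*

$$
Q(\mathcal G_K)\le p_0^n+C(n/\eta)^{d^2}\Big[(K/\tau)^{d-1-r}+e^{-\delta L/3}\Big].
$$

*Proof.* **Step 1: the data.** With probability at least $1-C\eta$, the following hold for every $i\le n$:

1. $a_1\ge1/(TL)$ and $a_{n+d}\le1/2$.
2. $T(a_{i+r}-a_i)\ge\delta$.
3. $\sum_{j>i}e^{-T(a_j-a_i)}\le n/\eta$.
4. The matrix $[u,z_i,\dots,z_{i+r-1}]$ has smallest singular value at least $c(\eta/n)^r$.

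Property 1 fails with probability at most $f_0/L+2(n+d)/T\le C\eta$. For each $i$, (3) shows that property 2 fails with probability at most $(f_0\delta)^r\le C\eta/n$. The sum in property 3 has mean at most $f_0$, so Markov's inequality applies.

For property 4, each $\nu_j$ in the block is at distance at least $\eta/n$ from the span of its predecessors in the block, except with probability $C\eta/n$. Together with property 1, this bounds the product of the singular values below by $c(\eta/n)^r$. Each singular value is at most $\sqrt d$, which gives property 4. A union bound over $i$ completes this step. Fix such data.

**Step 2: the weights.** Put $\varepsilon=e^{-\delta L/3}$. Let $i$ be the first index with $W_i>0$. Except with probability $p_0^n$, this index exists and $i\le n$. Condition on its value. The later weights remain i.i.d. with mean one.

By properties 2 and 3,

$$
\sum_{j\ge i+r}e^{-TL(a_j-a_i)}\le e^{-(L-1)\delta}\,n/\eta\le e\,\varepsilon^3n/\eta .
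$$

Regularity and Markov's inequality show that, except with probability $C\varepsilon$,

$$
W_i\ge\varepsilon,\qquad\sum_{j\ge i+r}W_je^{-TL(a_j-a_i)}\le\varepsilon^2n/\eta . \tag{7}
$$

Fix such weights.

**Step 3: the prior function.** Suppose $\hat\theta\in\mathcal G_K$ for some choice of $\lambda$ and $s$. Put $m_j=z_j\cdot\hat\theta$ and $\alpha_j=W_j\sigma(-m_j)/\lambda$. The first-order condition for (1) is

$$
sg=\hat\theta-\sum_{j\ge i}\alpha_jz_j . \tag{8}
$$

The direction of $\hat\theta$ is within $1/(TL)$ of $u$, so $m_i\ge0$ by property 1. For $j\ge i+r$, property 2 and $\delta L\ge2$ give

$$
m_j-m_i\ge|\hat\theta|\Big(a_j-a_i-\frac2{TL}\Big)\ge TL(a_j-a_i)-2 .
$$

Since $\sigma(-m_j)/\sigma(-m_i)\le2e^{-(m_j-m_i)}$, (7) implies

$$
\sum_{j\ge i+r}\alpha_j\le C(n/\eta)\,\varepsilon\,\alpha_i .
$$

Let $E=\operatorname{span}(u,z_i,\dots,z_{i+r-1})$ and $b=|\hat\theta|u-\sum_{j=i}^{i+r-1}\alpha_jz_j\in E$. Property 4 gives $|b|\ge c(\eta/n)^r\max(|\hat\theta|,\alpha_i)>0$. From (8),

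$$
|sg-b|\le\kappa|b|,\qquad\kappa=C(n/\eta)^{r+1}(K/\tau+\varepsilon).
$$

If $\kappa\le1/2$, then $sg\ne0$ and $g/|g|$ lies within $2\kappa$ of $E$. This last event does not involve $\lambda$ or $s$. The direction $g/|g|$ is uniform and independent of $E$, which has codimension $d-1-r$. The event therefore has probability at most $C\kappa^{d-1-r}$. The same bound is trivial if $\kappa>1/2$. Adding the exceptional probabilities from Step 2 proves the lemma. ∎

### Proof for the lower bound in Theorem 1

Put $K=\min\{\rho^\gamma,\ln\tau\}$. Proposition 1 gives the claim if $\tau\ge T^2$, and also if $K$ is below any fixed constant. So assume that $\tau<T^2$ and that $K$ is large. Fix a constant $\eta$ for which the event in Lemma 1 has probability at least $1/2$.

If $p_0=0$, take $n=r=1$. Then $\delta=\eta$ and $L=\rho/K\ge K$.

If $p_0>0$, take $n=\lceil K\rceil$ and $r=d-2$. Since $\rho\ge K^{1/\gamma}=K^{2+1/(d-2)}$, we have $L\ge K$ and

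$$
\delta L\ge cK^{-1/(d-2)}\rho/K\ge cK .
$$

In both cases the hypotheses of Lemma 1 hold, because $K$ is large and $n\le1+2\ln T$. Also $K/\tau\le Ke^{-K}$. The lemma gives $Q(\mathcal G_K)\le Ce^{-cK}$, and (6) gives $\mathbf d^\tau\ge cK$. ∎

### Proof for the lower bound in Theorem 2

If $\tau\ge T^{d-1}$, the claim follows from Proposition 1. Otherwise take $r=1$, $\eta=1/\ln\tau$ and $K=n=\lceil C_1\ln\tau\rceil$. Choose $C_1$ so that both $p_0^n$ and the term $e^{-cK}$ in (6) are at most $\tau^{-d}$.

Since $\ln\tau\asymp\ln T$ and $\rho\ge\ln^5T$,

$$
\delta L\ge c\rho/\ln^3\tau\ge3d\ln\tau .
$$

The hypotheses of Lemma 1 hold for $T\ge T_0$. With probability at least $1-C/\ln\tau$, it gives $Q(\mathcal G_K)\le(\ln\tau)^C\tau^{-(d-2)}$. Substituting in (6) and taking expectations proves the claim. ∎

## D Proofs for the upper bounds

### D.1 A density bound

For $1\le h_0<h_1$, possibly depending on $u$ and the training data, define the cylinder

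$$
\mathcal B=\{hu+w:\ h_0\le h\le h_1,\ w\perp u,\ |w|\le1\}.
$$

Its volume is $c(h_1-h_0)$. Suppose $Q$ has density at least $q_0$ on $\mathcal B$. Restrict the integral in (2) to $\mathcal B$, apply Jensen's inequality for the uniform distribution on $\mathcal B$, and use (4). This gives

$$
\mathbf d^\tau\le\mathbb E\big[-\ln(q_0\operatorname{vol}\mathcal B)+C\tau/h_0\big]. \tag{9}
$$

Fix $\lambda,s>0$, the data and the weights. The map

$$
\Psi(\theta)=\theta-\lambda^{-1}\sum_tW_t\,\sigma(-z_t\cdot\theta)\,z_t
$$

is the gradient of a smooth, strongly convex function. It is therefore a diffeomorphism of $\mathbb R^d$, and $\hat\theta=\Psi^{-1}(sg)$ has density

$$
q_W(\theta)=(2\pi s^2)^{-d/2}e^{-|\Psi(\theta)|^2/(2s^2)}\det\Big(I+\lambda^{-1}\sum_tW_t\,\sigma'(z_t\cdot\theta)\,z_tz_t^\top\Big). \tag{10}
$$

For $\theta=hu+w\in\mathcal B$, put

$$
\omega_t=W_te^{-ha_t}/(\lambda s).
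$$

We have $|z_t\cdot\theta-ha_t|\le1$ and $ha_t\ge0$. It follows that $|\Psi(\theta)|\le2h+es\sum_t\omega_t$ and $W_t\sigma'(z_t\cdot\theta)/\lambda\ge cs\omega_t$.

Let $J$ be a set of $d-1$ indices, and let $G_J$ be the Gram determinant of $(z_t)_{t\in J}$. Keeping only these terms bounds the determinant in (10) below by $cs^{d-1}G_J\prod_{t\in J}\omega_t$. Hence

$$
q_W(\theta)\ge\frac cs\,G_J\prod_{t\in J}\omega_t\cdot\exp\Big(-C\frac{h^2}{s^2}-C\Big(\sum_t\omega_t\Big)^2\Big). \tag{11}
$$

The density of $Q$ is $\mathbb E_Wq_W$. We bound it below by restricting this expectation to a suitable event.

In every application, $J\subset\{1,\dots,\lfloor T/2\rfloor\}$ depends only on $(a_t)$. In that case

$$
\mathbb E\ln(1/G_J)\le C. \tag{12}
$$

Indeed, projecting onto $u^\perp$ gives $G_J\ge\det(\nu_t:t\in J)^2\prod_{t\in J}(1-a_t^2)$. The determinant of independent uniform unit vectors has an integrable logarithm. For $t\le T/2$, the quantity $-\ln(1-a_t^2)$ is at most twice its average over all $T$ examples, and that average has bounded mean.

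For regular weights, $\mathbb EW=1$ lets us fix $b_0$ with $\mathbb P(1\le W\le b_0)>0$.

### D.2 The bounds $C\rho^{1/2}$ and $(d-1)\ln\tau+C$

Take $s\ge T$, $\lambda=1/s$, $[h_0,h_1]=[s,2s]$ and $J=\{1,\dots,d-1\}$. By independence and Markov's inequality, the event

$$
W_t\in[1,b_0]\ \ (t\in J),\qquad\sum_{t\notin J}W_te^{-Ta_t/2}\le2S
$$

has probability at least $c$ given the data. On this event, $\sum_t\omega_t\le C+2S$, and $\omega_t\ge e^{-2sa_{d-1}}$ for $t\in J$. Combining (9), (11), (12) and $\mathbb Ea_{d-1}\le d/T$ gives

$$
\mathbf d^\tau\le C(1+s/T+\tau/s).
$$

The choice $s=\sqrt{T\tau}$ gives $C\rho^{1/2}$.

Alternatively, take $s=\tau$ and bound the determinant in (10) below by one. Then we may use $q_0=c\tau^{-d}e^{-CS^2}$, and (9) gives $\mathbf d^\tau\le(d-1)\ln\tau+C$.

The untrained ensemble has density at least $c\tau^{-d}$ on the same cylinder, so it satisfies the same bound. This completes Theorem 2, and Theorem 1 for $p_0=0$. ∎

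### D.3 The bound $C\rho^\gamma$ when $p_0>0$

By D.2, we may assume $\rho^\gamma\le\ln\tau$, which implies $\rho^\gamma\le C\ln T$. Set

$$
n=\lceil\rho^\gamma\rceil+2,\quad L=\rho^{1-\gamma},\quad s=TL,\quad\mu=dnL,\quad\lambda=e^{-\mu}/s .
$$

For $T\ge T_0$, we have $dn\le T/4$.

**A block of nearly equal margins.** Divide the indices $n,\dots,dn-1$ into $n$ consecutive blocks of size $d-1$. Let $J=\{I,\dots,I+d-2\}$ be the block with the smallest spread $\Delta=a_{I+d-2}-a_I$. We claim that

$$
\mathbb Ea_I\le\frac{dn}T,\qquad\mathbb E\Big(\frac n{Ta_I}\Big)^2\le C,\qquad\mathbb E(T\Delta)^2\le Cn^{-2/(d-2)}. \tag{13}
$$

The first two bounds follow from (3) and $\mathbb EU_n^{-2}=T(T-1)/((n-1)(n-2))$.

For the third, represent the uniform spacings as $T+1$ independent exponentials divided by their sum. The sum is independent of the spacings and has second moment at least $T^2$. Before normalization, the block spreads are independent $\mathrm{Gamma}(d-2)$ variables. Their minimum exceeds $x$ with probability at most $\exp(-cn\min\{x^{d-2},x\})$. Its second moment is therefore at most $Cn^{-2/(d-2)}$.

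When $a_{dn}\le1/2$, spreads in $a$ are at most $C$ times spreads in $U$, because $f\ge c$ on $[0,1/2]$. The remaining event has probability at most $e^{-cT}$ and contributes at most $T^2e^{-cT}$. This proves (13).

**The later examples.** For $n\le i\le dn$, put $S_i=\sum_{t\ge i}(U_i/U_t)^\mu$. The ratio $U_i/U_{i+k}$ has law $\mathrm{Beta}(i,k)$. Since $\mu\ge i\ge2$,

$$
\mathbb E(U_i/U_{i+k})^{2\mu}=\prod_{j=0}^{k-1}\frac{i+j}{i+j+2\mu}\le\prod_{j=0}^{k-1}\frac{2+j}{6+j}\le\frac{120}{(k+2)^4}.
$$

Minkowski's inequality gives $\mathbb ES_i^2\le C$. Summing over the $n$ possible values of $I$ gives $\mathbb ES_I^2\le Cn$.

**The density.** Take $[h_0,h_1]=[\mu/a_I,(\mu+1)/a_I]$. On this cylinder, $\omega_t=W_te^{\mu-ha_t}$. By (3) and the inequality $e^{-(x-1)}\le1/x$,

$$
\omega_t\le W_t(U_I/U_t)^\mu\quad(t\ge I),\qquad\omega_t\ge W_te^{-1-h\Delta}\quad(t\in J).
$$

Consider the event

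$$
W_t=0\ \ (t<I),\qquad W_t\in[1,b_0]\ \ (t\in J),\qquad\sum_{t>I+d-2}W_t(U_I/U_t)^\mu\le2S_I .
$$

The three conditions involve disjoint sets of weights, so the event has probability at least $cp_0^{dn}$ given the data. On it, $\sum_t\omega_t\le C+2S_I$. Equations (9), (11) and (12) give

$$
\mathbf d^\tau\le Cn+\mathbb E\ln(sa_I)+C\,\mathbb E\Big[\Big(\frac\mu{sa_I}\Big)^2+S_I^2+\frac{\mu\Delta}{a_I}+\frac{\tau a_I}\mu\Big].
$$

Apply (13), using Jensen's inequality for the logarithm and Cauchy–Schwarz for $\Delta/a_I$. We obtain

$$
\mathbf d^\tau\le C\Big(n+\ln(dnL)+Ln^{-1/(d-2)}+\rho/L\Big).
$$

Since $1-\gamma-\gamma/(d-2)=\gamma$, every term is at most $C\rho^\gamma$. This completes Theorem 1. ∎

### D.4 Proof for Theorem 3

By Proposition 1, it suffices to prove $\mathbf d^\tau\le(d-1)\ln\beta+C$ at $\tau=\lfloor\beta T\rfloor$. In both parts, $J=\{1,\dots,d-1\}$.

**(a)** Take $[h_0,h_1]=[\beta T,2\beta T]$. For a point of the cylinder with height $h$, consider the event

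$$
\beta\xi_t\in[ha_t,ha_t+1]\ \ (t\in J),\qquad\xi_t\le Ta_t/2\ \ (t\notin J).
$$

For $t\in J$, it restricts $\xi_t$ to an interval of length $1/\beta$ inside $[0,2Ta_{d-1}+1]$. Also $-\ln\mathbb P(\xi_t\le x)\le Ce^{-x}$ for $x\ge0$. The event therefore has probability at least

$$
\beta^{-(d-1)}\exp\big(-C[1+(Ta_{d-1})^2+S]\big),
$$

uniformly in $h$. On it, $\omega_t\in[1,e]$ for $t\in J$, and $\omega_t\le e^{-Ta_t/2}$ otherwise. Equations (9), (11) and (12) give

$$
\mathbf d^\tau\le(d-1)\ln\beta+C\,\mathbb E\big[1+(Ta_{d-1})^2+S^2\big]\le(d-1)\ln\beta+C .
$$

**(b)** Take heights in $[T,2T]$ and narrow the cylinder to $|w|\le1/\beta$. Its volume is $cT\beta^{-(d-1)}$. Here $\omega_t=e^{-ha_t}$, so (11) gives density at least

$$
cT^{-1}G_J\exp\big(-CTa_{d-1}-CS^2\big).
$$

Members predict with $\beta\theta$, and (4) gives $R(\beta\theta)\le C/(\beta T)$ on this cylinder. The argument for (9), together with (12), yields

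$$
\mathbf d^\tau\le(d-1)\ln\beta+C+\frac{C\tau}{\beta T}\le(d-1)\ln\beta+C .\qquad∎
$$
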